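# A Sharp Threshold for Computing the Conditionals of Continuous-Time Leaf Delete-Regraft Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Baron, Amin and Wilson train diffusion models over phylogenetic trees using noising processes with closed-form targets. Their models never revise a partial tree. A simple noise that would allow revision deletes and regrafts single leaves, and they leave open whether its conditionals are tractable. The usual hardness argument does not apply, because the associated tree distance is easy to compute. Here we answer the question in the worst case, for rooted binary trees on $N$ taxa. For $m\le N$ corruptions, it is NP-hard to estimate $\log p(T_m\mid T_0)$ within $cN$ nats, even given the number of corruptions of each taxon. This is optimal up to the constant $c$. In continuous time, with each taxon corrupted at rate one, there is a sharp threshold. For $1\le t\le(1-2\epsilon)\log N$, it is NP-hard to estimate the log conditional within $N^{1-\epsilon}e^{-t}$ nats. For $t\ge(1+\epsilon)\log N$, a polynomial-time dynamic program computes every conditional with vanishing relative error.

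## 1 Introduction

Baron, Amin and Wilson [4] learn phylogenetic posteriors with discrete diffusion models that build a tree bottom-up, middle-out or top-down. In each paradigm they compute the training target exactly, and their ablations show that this matters for the fit. However, a merge, graft or percolation is never undone once it has been made. Can exact targets be kept while letting the model repair its mistakes?

This calls for a noising process that moves between complete trees. Appendix B of [4] surveys the candidates. For NNI, SPR and TBR moves, even deciding whether $p(T_m\mid T_0)>0$ is NP-hard. The *Aldous chain* [1], which deletes and regrafts one leaf at a time, escapes that argument. The authors leave the tractability of its conditionals open. They also suggest that conditioning on how often each leaf was corrupted turns it into their middle-out model.

In this paper we determine when these conditionals can be computed. In Sec. 4 we represent the chain by particles that record which taxon has taken over which position. This shows that conditioning on corruption counts does not give the middle-out model. In Sec. 5 we show that the conditionals are NP-hard to approximate even within an exponential factor. In continuous time, hardness lasts until about time $\log N$, when the last taxon is first corrupted. After that time we give an efficient algorithm.

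Our lower bounds concern worst-case pairs of trees. They limit extensions of the method of [4] and do not affect the three models trained there.

## 2 Background and motivation

### 2.1 Trees and the Aldous chain

Trees are rooted, binary, non-planar and leaf-labeled, with an edge above the root. A tree on $k$ taxa has $2k-1$ edges, and there are $b_k=(2k-3)!!$ such trees. We write $T|_S$ for the tree induced on a set of taxa $S$, and put $Q=2N-3$, where $N\ge3$.

To *corrupt* a taxon, prune it and regraft it on one of the $Q$ remaining edges, chosen uniformly. In discrete time, each step corrupts a uniformly random taxon. The vector $\vec s$ records how often each taxon has been corrupted. In continuous time, taxa are corrupted independently at rate one, and $P_t(T,T')$ is the transition probability.

A set $F$ with $T|_F=T'|_F$ is an *agreement set*. A largest one can be found in polynomial time [16]. If it has size $N-d$, then $T'$ is reachable from $T$ in $m$ steps exactly when $m\ge d$.

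### 2.2 What training needs

The Rao-Blackwellized loss of [4] uses the target
$$p(T_{m-1}\mid T_m,T_0)=\frac{p(T_m\mid T_{m-1})\,p(T_{m-1}\mid T_0)}{p(T_m\mid T_0)}.\tag{1}$$
Schedule conditioning [2] also conditions on $\vec s$. Continuous-time training [5] uses ratios of entries of $P_t$.

We call a task NP-hard if a polynomial-time algorithm for it would imply $\mathrm P=\mathrm{NP}$. Logarithms are natural, and $(a)_r=a(a-1)\cdots(a-r+1)$.

## 3 Related works

Aldous [1] introduced the chain on unrooted trees. Its relaxation time is of order $N^2$ steps [15], and Féray and Teyssier [11] recently proved the same for its mixing time. The rooted chain is studied in [12].

**Do existing results decide whether the conditionals are tractable?** To our knowledge they do not, for one of three reasons.

- **They forget the labels.** Commutation relations give the spectra of many down-up chains [10, 13], including the unlabeled Aldous chain. The labels are a recognized obstacle to this method [11, 12]. Our Prop. 4.1 applies the same commutation idea while tracking them.
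- **They need a hard distance.** This is the argument of [4] for NNI, SPR and TBR moves.
- **They concern other chains.** Exact computation is #P-hard for riffle shuffles with repeated cards [6] and for counting shortest single cut-and-join scenarios [3]. Heat kernels on matchings are approximated by truncation in [8].

Our algorithm uses a counting version of the agreement subtree recursion of [16]. Lemma D.1 adapts the induction behind the Lovász local lemma [7].

## 4 A particle representation of the noise

A corrupted leaf can land next to another leaf and then inherit that leaf's position when it is corrupted in turn. We track this with particles.

Regard each taxon as a *site*, and start particle $x$ at site $x$. Suppose taxon $a$ is corrupted while $k$ particles are alive.

- If site $a$ is empty, nothing happens.
- Otherwise its particle jumps to each empty site with probability $2/Q$.
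- With the remaining probability $(2k-3)/Q$ the particle dies, except that it stays in place if $k=2$.

The *lineage map* $\Phi$ sends each living particle to its site.

An injection $\varphi:S\to[N]$ is a *match* of $(T,T')$ if renaming each $x\in S$ as $\varphi(x)$ turns $T|_S$ into $T'|_{\varphi(S)}$. Its size is $|\varphi|=|S|$, and we call the pairs $x\to\varphi(x)$ its *arrows*. Deleting arrows from a match leaves a match.

**Proposition 4.1.** *For any fixed sequence of corrupted taxa, the probability of going from $T$ to $T'$ is*
$$\mathbb E\Big[\frac{b_{|\Phi|}}{b_N}\,\mathbf 1\{\Phi\text{ is a match of }(T,T')\}\Big].$$

The proof is in App. A. As an example, let $N\ge4$ and corrupt $a$ and $v$ once each, in random order. Locate each of them by its attachment edge on the tree of the other $N-2$ taxa. An outcome that preserves this smaller tree has probability
$$Q^{-2}\big(1+\mathbf 1\{v\text{ is where }a\text{ was}\}+\mathbf 1\{a\text{ is where }v\text{ was}\}\big).$$
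So even given $\vec s$, corrupted leaves carry information about $T_0$. The pruned leaves of the middle-out model carry none.

## 5 Results

### 5.1 The conditionals are hard to approximate, even given the corruption counts

**Theorem 5.1.** *There is a constant $c>0$ such that each of the following is NP-hard, on inputs with $m\le N$ and positive probability:*

1. *estimating $\log p(T_m\mid T_0)$ within $cN$;*
2. *estimating $\log p(T_m\mid T_0,\vec s)$ within $cN$, even for $\vec s\in\{0,1\}^N$;*
3. *estimating the entries of the target (1) within a factor $e^c$, with or without conditioning on $\vec s$.*

In our hard instances the largest agreement set is unique, so there is no doubt about which taxa moved. The difficulty comes from their order. A taxon that inherits a position tends to move early, and one that passes its position on tends to move late. A taxon that does both is therefore penalized. Its old and new positions can be far apart, so these penalties can encode the constraints of a Boolean formula (Apps. B and C).

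For $m=O(N)$, an error of order $N$ is also achievable.

**Proposition 5.2.** *If a largest agreement set of $T_0,T_m$ has size $N-d$ and $m\ge\max(d,1)$, then*
$$\log p(T_m\mid T_0)=\max_{d\le h\le\min(m,N-2)}\Big(m\log\frac hN-h\log N\Big)+O(m+N).$$

### 5.2 In continuous time, hardness lasts until time $\log N$

**Theorem 5.3.** *Fix $\epsilon\in(0,1/2)$. Let $t=t(N)$ be rational, computable in time polynomial in $N$, and satisfy $1\le t\le(1-2\epsilon)\log N$ for large $N$. It is NP-hard to estimate $\log P_t(T,T')$ within $N^{1-\epsilon}e^{-t}$.*

The permitted error is at least $N^\epsilon$ nats. Up to the factor $N^{-\epsilon}$, it is the expected number of uncorrupted taxa. The proof is in App. D.

### 5.3 After time $\log N$, a dynamic program computes the conditionals

Let $k_s$ be the number of particles alive at time $s$. It is a pure death chain started at $N$, with rate $k(2k-3)/Q$ for $k\ge3$. Put
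$$z=\exp\Big(-\int_0^t\frac{2(N-k_s)}{Q}\,ds\Big).$$
Let $M_{k,f}(T,T')$ count the pairs $(\varphi,F)$ in which $\varphi$ is a match of size $k$ and $F$ is a set of $f$ fixed points of $\varphi$. Define
$$\widetilde P_t(T,T')=\sum_{k=2}^N\sum_{f=0}^k\frac{b_k}{b_N}\cdot\frac{\mathbb E[z^f\mathbf 1\{k_t=k\}]}{\binom Nk(N-f)_{k-f}}\cdot M_{k,f}(T,T').\tag{2}$$

**Theorem 5.4.** *Fix $\epsilon\in(0,1]$. Uniformly over $t\ge(1+\epsilon)\log N$ and all $T,T'$,*
$$P_t(T,T')=\big(1+O(N^{-\epsilon/3})\big)\,\widetilde P_t(T,T').$$
*For rational $t$, formula (2) can be evaluated deterministically to relative error $1/N$, in time polynomial in $N$ and the bit length of $t$.*

The proof is in App. E. The estimate holds for every entry, however small. It also begins long before time of order $N$, which corresponds to the $N^2$ steps needed for mixing in [11].

## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the efficiently computable exact targets of [4] do not extend to leaf delete-regraft noise, and conditioning on corruption counts does not restore them. In continuous time the conditionals become tractable at time $(1+o(1))\log N$. Several questions remain.

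**Typical pairs.** We prove no hardness for pairs drawn from the forward process itself. An approximation that works on such pairs could be enough for training.

**The best error below the threshold.** We do not know whether error $N^{1+o(1)}e^{-t}$ is achievable throughout the hard range.

**Discrete time.** Our threshold is proved for continuous time only. It is natural to expect one at $m=N\log N$ in discrete time.

# Appendix

## A Derivation of the particle representation

*Proof of Prop. 4.1.* We work with formal sums of trees. Let $D_a$ prune $a$, let $G_v$ sum over all ways to graft $v$, and let $R_{a\to v}$ rename $a$ as $v$. On trees with at least two leaves that contain $a$ but not $v$,
$$D_aG_v=G_vD_a+2R_{a\to v}.$$
Indeed, grafting $v$ on any of the three edges at the parent of $a$, and then pruning $a$, puts $v$ in the place of $a$. This outcome occurs once in $G_vD_a$. All other edges correspond one to one.

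Let $\tau$ be a tree on $k\ge2$ of the taxa, and let $B$ be the set of other taxa. With $G_B=\prod_{v\in B}G_v$, the measure $U_\tau=(b_k/b_N)G_B\tau$ is uniform on the trees that induce $\tau$.

Corrupting $a$ applies $G_aD_a/Q$. This preserves $U_\tau$ if $a\in B$. It also does so if $k=2$, in which case every $U_\tau$ is the uniform distribution. Otherwise, moving $D_a$ past each $G_v$ and using $b_k=(2k-3)b_{k-1}$ gives
$$\frac1QG_aD_aU_\tau=\frac{2k-3}{Q}\,U_{D_a\tau}+\frac2Q\sum_{v\in B}U_{R_{a\to v}\tau}.$$
These are the particle rules. By induction, the final tree has law $\mathbb E\,U_\tau$, where $\tau$ is $T$ restricted to the living particles and renamed by $\Phi$. ∎

**Lemma A.1.** *At most $8^h$ matches fix a given set of $N-h$ taxa pointwise.*

*Proof.* There are at most $4^h$ choices of domain and range. Two matches with the same domain and range differ by an automorphism of a rooted binary tree that fixes the given set. These automorphisms form a 2-subgroup of the symmetric group on at most $h$ points, so there are at most $2^h$. ∎

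## B Encoding a formula in two trees

### B.1 Nodes, states and conflicts

We use [9, Prop. 2.1.2]. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from *far* ones, in which every assignment falsifies at least a $\gamma_0$ fraction of the clauses.

Call the clauses and variables *nodes*, and let $n$ be their number. Give each node four *states*. A state of a clause names one of its literals, with one literal named twice. A state of a variable names a truth value, with each value named twice. A clause state *conflicts* with a variable state if the value falsifies the literal. Each state has at most ten conflicts.

A satisfiable formula has a conflict-free choice of states. For a far formula, every choice has at least $\gamma n$ conflicts on disjoint pairs of nodes, where $\gamma=\gamma_0/8$. This is because there are $5n/8$ clauses, each falsified clause is in conflict with one variable, and each variable is in conflict with at most five clauses.

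### B.2 The trees

A list of trees $X_1,\dots,X_j$ defines the tree $(\cdots((X_1,X_2),X_3)\cdots,X_j)$, in which earlier entries are lower. A list of single leaves defines a *comb*. An isomorphism between combs preserves the order of the leaves, except that it may swap the lowest two.

Let $\ell$ be a multiple of ten. Give each node two clades:

- a *plain comb* with $\ell$ leaves;
- a *fork* $((C_1,C_2),(C_3,C_4))$, made of one $\ell$-leaf *state comb* for each state.

Our trees are defined by lists in which $3n+1$ *separators* alternate with $3n$ *slots*. A separator is a run of single leaves, called *anchors*, which is the same in all the trees. A slot holds one clade or nothing. Each node owns one *main* slot and two *storage* slots.

We first build $T$ and a control tree $T^\circ$. The main slot of a clause holds its fork in $T$ and its plain comb in $T^\circ$. The main slot of a variable holds its plain comb in $T$ and its fork in $T^\circ$. Each of these clades has an identically labeled copy in the opposite tree. The copy has its own storage slot, which is empty in the first tree.

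Now we build $T'$ from $T^\circ$. For each conflict, pair $\ell/10$ leaves $x$ of the clause's state comb in $T$ with $\ell/10$ leaves $y$ of the variable's state comb in $T^\circ$. Different conflicts use disjoint leaves. For each pair, swap the labels of $y$ and of the copy of $x$, so that $x$ and $y$ now *share* a label.

The $m=5\ell n$ taxa that are not anchors are *movers*. Each mover lies in different slots in $T$ and $T'$, and likewise in $T$ and $T^\circ$.

### B.3 Patterns

A *pattern* chooses, for each node $u$, a state, a number $r_u$, an $r_u$-subset of that state's comb, and an $r_u$-subset of the plain comb. Its *map* pairs the two subsets in order inside each main slot, from $T$ to the other tree.

The map of a pattern, together with the identity on any set of anchors, is a match. Each map comes from at most $4^n$ patterns.

Put $r=\sum_ur_u$. Let $I$ count the labels that lie in both the domain and the range of the map. Only shared labels can do so, and their images and preimages lie in plain combs. So for $(T,T')$ the map consists of $I$ paths with two arrows and $r-2I$ isolated arrows. For $(T,T^\circ)$ all its arrows are isolated.

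**Lemma B.1.** *Let $\mathrm{id}_F\cup\psi$ be a match of $(T,T')$ or $(T,T^\circ)$, where $\psi$ is defined off $F$ and $F$ contains two anchors of every separator. Then $F$ contains no mover. After deleting at most $10n$ arrows, $\psi$ is the union of the map of a pattern and a map $\psi_A$ between anchors such that $\mathrm{id}_F\cup\psi_A$ preserves order. If $F$ contains all anchors, it suffices to delete five arrows in each main slot.*

*Proof.* The match preserves the path from the root to the lowest anchor in $F$. It therefore maps the subtrees hanging from this path to one another in order. Each slot lies between two other anchors in $F$. Hence the matched part of a clade corresponds either to part of the opposite clade in the same slot or to a single anchor. In particular, no mover is fixed.

There are $4n$ clades in the two trees, so at most $4n$ arrows join a mover and an anchor. Delete them. All remaining arrows between movers lie in main slots.

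In a main slot, the matched part of the fork is isomorphic to a comb, so it has at most one cherry. Thus at most one state comb contributes more than one leaf. Delete at most three arrows to leave one state comb, and at most two more to restore the order.

Finally, the arrows between anchors form an isomorphism of combs. If it swaps the lowest two leaves, one of those arrows is not in $\mathrm{id}_F$, and we delete it. ∎

**Lemma B.2.** *Draw a pattern with probability proportional to $w(r)>0$, where $w(r+1)\ge\lambda w(r)$ and $0<\lambda\le1$. If the formula is satisfiable, then $\Pr(I=0)\ge4^{-n}$. If it is far, then*
$$\mathbb E\,0.9^I\le\big(23e^{-\lambda\ell/6400}\big)^{\gamma n}.$$

*Proof.* The states are uniform and independent of the sizes $r_u$. A conflict-free choice of states gives $I=0$, which proves the first claim.

Put $J=\sqrt\lambda\,\ell/4$. Given the other sizes, and for $j+1\le J$,
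$$\frac{\Pr(r_u=j+1)}{\Pr(r_u=j)}\ge\lambda\Big(\frac{\ell-j}{j+1}\Big)^2\ge9.$$
So the conditional probability of $r_u\le J/2$ is at most $11\cdot3^{-J}$.

For a far formula, fix the states and select at least $\gamma n$ disjoint conflicts. Given the sizes, all the subsets are independent and uniform. For a uniform $j$-subset $A$ of an $\ell$-set, a fixed subset $B$, and $0<\kappa\le1$,
$$\mathbb E\,\kappa^{|A\cap B|}\le\big(1-(1-\kappa)j/\ell\big)^{|B|}.$$
This holds because a convex function of a sample sum has no larger mean without replacement than with replacement [14, Thm. 4].

Let $I_{uv}$ be the contribution to $I$ of a selected conflict between $u$ and $v$. Applying the inequality to each of its two subsets in turn gives
$$\mathbb E[0.9^{I_{uv}}\mid\text{sizes}]\le\Big(1-\frac{r_ur_v}{10\ell^2}\Big)^{\ell/10}\le e^{-\lambda\ell/6400}+\mathbf 1\{r_u\le J/2\}+\mathbf 1\{r_v\le J/2\}.$$
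Given the sizes at all other nodes, the right side has mean at most $23e^{-\lambda\ell/6400}$. Multiply over the selected conflicts and average over one pair of nodes at a time. This proves the claim when that quantity is at most one, and otherwise the claim is trivial. ∎

## C Discrete time

### C.1 Proof of Theorem 5.1

Let $\ell$ be a large constant, give each separator $8\ell+2$ anchors, and run $m=5\ell n$ steps. Then $m\le N=O(n)$.

**The counts are forced.** Suppose an agreement set contains a mover. It then contains at most one anchor between that mover's two slots, since two such anchors and the mover induce different triples in $T$ and $T'$. Charge the mover to the separator next to its slot in $T$, in the direction of its slot in $T'$. A charged separator loses at least $8\ell+1$ anchors and is charged at most $8\ell$ times.

So the anchors form the only agreement set of size at least $N-m$. Uncorrupted taxa always form an agreement set. Hence every $m$-step path from $T$ to $T'$ corrupts each mover once and no anchor. For this $\vec s$,
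$$p(T'\mid T)=\frac{m!}{N^m}\,p(T'\mid T,\vec s).$$

**Summing over orders.** Particles jump only to sites that have already been corrupted, so each jumps at most once. Let $\psi$ be a partial injection on the movers with $r$ arrows. An order of corruptions can produce $\psi$ exactly when $\psi(x)$ precedes $x$ for every arrow.

In that case the factors $2k-3$ from the deaths cancel $b_{|\Phi|}/b_N$ in Prop. 4.1, leaving $2^rQ^{-m}$. Therefore
$$p(T'\mid T,\vec s)=Q^{-m}Z,\qquad Z=\sum_\psi\omega(\psi),\qquad\omega(\psi)=2^r\Pr(\text{a uniform order can produce }\psi).$$
The sum is over those $\psi$ that form a match together with the identity on the anchors.

Deleting an arrow decreases $\omega$ by at most a factor of two. For the map of a pattern, an isolated arrow contributes $2/2!$ and a two-arrow path contributes $4/3!$. So $\omega=(2/3)^I$.

**The gap.** There are $Z_0=\big(4\binom{2\ell}{\ell}\big)^n$ patterns, and each main slot has $4\ell^2$ possible arrows. By Lemma B.1, for a uniform pattern,
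$$4^{-n}\,\mathbb E(2/3)^I\le Z/Z_0\le(1+8\ell^2)^{5n}\,\mathbb E(2/3)^I.$$
Apply Lemma B.2 with $\lambda=1$. A satisfiable formula has $Z/Z_0\ge16^{-n}$. If $\ell$ is a large enough constant, a far formula has $Z/Z_0\le(16e)^{-n}$. Since $Z_0$ is explicit and $N=O(n)$, this proves claims 1 and 2.

**The target.** Suppose we can estimate (1) within a factor $e^c$. Start at $T_m=T'$ and repeatedly choose a predecessor with a positive estimate, among the $O(N^2)$ candidates. This reaches $T_0=T$, and (1) telescopes to
$$p(T_m\mid T_0)=\prod_{j=1}^m\frac{p(T_j\mid T_{j-1})}{p(T_{j-1}\mid T_j,T_0)}.$$
The numerators are easy to compute, so we obtain the logarithm within $cm\le cN$.

Any $j$-step path from $T$ to $T_j$ extends to an $m$-step path to $T'$. Its counts are therefore forced, and can be read off from the steps already chosen. Conditioning on them changes nothing, which proves claim 3. ∎

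### C.2 Proof of Proposition 5.2

For the lower bound, take an agreement set of size $N-h$. Exactly its complement is corrupted with probability at least $h!\,h^{m-h}/N^m\ge e^{-h}(h/N)^m$. The history in which these $h$ particles die without jumping contributes $Q^{-h}$ in Prop. 4.1.

For the upper bound, exactly $h$ taxa are corrupted with probability at most $2^N(h/N)^m$. Only $d\le h\le\min(m,N)$ can contribute. Fix such a sequence of corruptions and a match of size $N-h+r$ that fixes the uncorrupted taxa.

At least $r-2$ survivors must make a last jump to a specified site. A union bound over the steps at which this happens bounds the probability of the match by $2^m(2/Q)^{r-2}$. Also $b_{N-h+r}/b_N\le e^NN^{r-h}$. By Lemma A.1, the total for this sequence is at most $e^{O(m+N)}N^{-h}$.

Finally, replacing $h\in\{N-1,N\}$ by $N-2$ costs a factor of at most $3^m$. ∎

## D Continuous time before the threshold

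We prove Theorem 5.3. We may assume that $n$ is large. Put $N=n^{\lceil10/\epsilon\rceil}$, take $\ell=\Theta(N^{1-\epsilon/2})$, and divide the $N-m$ anchors evenly among the separators. Set
$$h_*=\lfloor2m\log N\rfloor,\qquad\eta=e^{2h_*t/Q}-1.$$
Then $m=O(N^{1-2\epsilon/5})$, $te^t=o(m)$ and $\eta=o(1)$. Every separator has more than $h_*+2$ anchors.

### D.1 Distribution over paths

Call a particle *static* if it neither jumps nor dies by time $t$. Let $F$ be the set of static particles, let $H$ be its complement, and put $h=|H|$. Each other particle has an *itinerary* within $H$. It either dies before time $t$, or survives after at least one jump.

Give an itinerary with $j$ jumps and lifetime $u\le t$ the density $e^{-u}(2/Q)^j$ in its event times, with an extra factor $1/Q$ if it ends in death. Let $W(H,\psi)$ be the product measure of the collision-free families of itineraries whose survivors realize the partial injection $\psi$ on $H$.

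While $k\ge3$, each particle leaves its site at rate one. The factors $2k-3$ cancel as before, so Prop. 4.1 gives
$$P_t(T,T')=\frac{\Pr(k_t=2)}{b_N}+\sum_{F,\psi}e^{-t|F|}\,W(H,\psi).\tag{3}$$
The sum is over the pairs for which $\mathrm{id}_F\cup\psi$ is a match of size at least three.

An itinerary is *direct* if it survives with one jump or dies with none. For a specified endpoint, or for death, the direct itineraries have total mass
$$\alpha=2te^{-t}/Q\qquad\text{or}\qquad\beta=(1-e^{-t})/Q,$$
respectively. Put $y=2h/Q$. The masses of all itineraries of these two kinds are at most
$$\sum_{j\ge1}e^{-t}\Big(\frac2Q\Big)^jh^{j-1}\frac{t^j}{j!}\le\alpha e^{yt},\qquad\frac1Q\int_0^te^{-u}e^{yu}\,du\le\beta e^{yt}.\tag{4}$$
Requiring a visit to a given site, other than the start or the specified endpoint, multiplies the right sides by $2t/Q$. This follows from the same sums by choosing which jump makes the visit.

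### D.2 Few particles move

Since $y\le1+3/Q$, both left sides in (4) are at most $4t/N$. By Lemma A.1, the terms of (3) with $h>h_*$ sum to at most
$$e^{-tN}\sum_{h>h_*}\binom Nh\Big(\frac{32te^t}{N}\Big)^h\le e^{-tN}\sum_{h>h_*}e^{-h}=O(e^{-tN}N^{-2m}).$$
The single term with $F$ equal to the anchors and $\psi$ empty is at least $e^{-t(N-m)}\beta^m\ge e^{-tN}Q^{-m}$. This dominates the last display. It also dominates $1/b_N=e^{O(N)}N^{-N}$, because $t\le(1-2\epsilon)\log N$.

So, up to a factor $1+o(1)$, we may keep only the terms of the sum with $h\le h_*$.

### D.3 Moving particles barely interact

A *short component* is a directed path with $j\in\{0,1,2\}$ arrows on $j+1$ distinct sites. The particle at its last site dies, and each other particle ends at the next site.

Its collision-free direct itineraries have mass $d_j\alpha^j\beta$, where
$$d_0=1,\qquad d_1=\mathbb EY,\qquad d_2=\tfrac12\mathbb EY^2.$$
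Here $Y$ is the fraction of $[0,t]$ remaining after the death, which has density proportional to $e^{tx}$ on $[0,1]$. Its mean increases with $t$ and equals $1/(e-1)>0.58$ at $t=1$. Hence
$$d_j\ge\frac16,\qquad\frac{d_2}{d_1^2}\le\frac1{2d_1}<0.87.\tag{5}$$

Let $\mathcal A$ be a family of disjoint short components in $H$, not necessarily covering $H$. Write $\Xi_H(\mathcal A)$ for the mass of the collision-free itineraries of its particles within $H$.

**Lemma D.1.** *Let $|H|\le h_*$, and let $N$ be large.*

1. *For a site $v\in H$ outside $\mathcal A$, $\;\Xi_{H-v}(\mathcal A)\ge(1-20\eta)\,\Xi_H(\mathcal A)$.*
2. *For a short component $B$ in $H$ with $j$ arrows, disjoint from $\mathcal A$,*
$$(1-20\eta)^3\le\frac{\Xi_H(\mathcal A+B)}{d_j\alpha^j\beta\;\Xi_H(\mathcal A)}\le1+O(\eta).$$

*Proof.* We induct on $|\mathcal A|$, for all $H$ at once. Claim 1 is trivial when $\mathcal A$ is empty.

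Claim 1 for $\mathcal A$ implies claim 2 for $\mathcal A$. For the lower bound, forbid the sites of $B$ to $\mathcal A$ and use direct itineraries for $B$. For the upper bound, ignore collisions between $\mathcal A$ and $B$. By (4), the indirect itineraries of $B$ have mass at most $((1+\eta)^3-1)\alpha^j\beta$.

To prove claim 1, consider a component $B\in\mathcal A$ with $j$ arrows. The families in which a particle of $B$ visits $v$ have mass at most
$$3\,\frac{2t}{Q}(1+\eta)^3\alpha^j\beta\;\Xi_H(\mathcal A-B)\le18\,\frac{2t}{Q}\cdot\frac{(1+\eta)^3}{(1-20\eta)^3}\,\Xi_H(\mathcal A).$$
Here we used (5) and claim 2 for $\mathcal A-B$. Sum over the at most $h_*$ components, and use $2h_*t/Q\le\eta=o(1)$. ∎

Suppose $H$ contains all movers, $h\le h_*$, and $\psi$ is the map of a pattern. By symmetry, $W(H,\psi)$ depends only on $(h,r,I)$, so we write it as $W(h,r,I)$. Lemma D.1 and (5) give
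$$W(h,r,I)\le0.9^I\,W(h,r,0),\qquad W(h,r+1,0)\ge e^{-t}\,W(h,r,0).\tag{6}$$
For the first inequality, repeatedly replace a two-arrow path and an isolated site by two isolated arrows. For the second, replace two isolated sites by an arrow, which multiplies the mass by $(1+o(1))d_1\alpha/\beta$. There are enough isolated sites because $h\ge5\ell n$ and $r\le\ell n$.

### D.4 Only patterns matter

For any $\psi$ with $h\le h_*$, deleting an arrow decreases $W(H,\psi)$ by at most a factor of two. To see this, kill the arrow's particle at the time $u$ of its first jump, which creates no collision. The original itineraries have density at most $(2/Q)e^{-t}e^{y(t-u)}\le2e^{-u}/Q$ in $u$, and the new one has density $e^{-u}/Q$.

Lemma B.1 applies to every remaining term of (3). At the cost of a factor $(1+2N^2)^{10n}$, we may therefore assume $\psi=\psi_0\cup\psi_A$. Here $\psi_0$ is the map of a pattern, and $\mathrm{id}_F\cup\psi_A$ preserves the order of the anchors.

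Let $R$ be the set of anchors lying weakly between the two ends of some arrow of $\psi_A$. Order preservation gives $R\subseteq H$. Bound the particles starting in $R$ by (4), and remove the sites of $R$ using Lemma D.1(1). This gives
$$e^{-t|F|}W(H,\psi)\le\Big(\frac{e^t}{N}\Big)^{|R|}(2te^{-t})^{|\psi_A|}\cdot e^{-t|F\cup R|}\,W(H\setminus R,\psi_0).$$

Split $R$ into maximal runs of consecutive anchors. A run of length $q$ has at most $N$ locations, carries at most $4^q$ order-preserving maps, and contains an arrow. Since $2te^{-t}\le1$, the sum of the prefactor over all $\psi_A$ is at most
$$\exp\Big(2te^{-t}N\sum_{q\ge1}(4e^t/N)^q\Big)\le e^{9t}\le N^9.$$

Conversely, every pattern with every set of static anchors gives a term of (3) when $h\le h_*$. Each term arises at most $4^n$ times. Thus
$$\log P_t(T,T')=\log\sum_{\text{patterns}}w(r,I)+O(n\log N),$$
where
$$w(r,I)=\sum_{h=m}^{h_*}\binom{N-m}{h-m}e^{-t(N-h)}\,W(h,r,I).$$
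The same formula holds for $T^\circ$, with $I$ replaced by zero.

### D.5 The gap

By (6), Lemma B.2 applies to the weights $w(r,0)$ with $\lambda=e^{-t}$. Therefore
$$\log\frac{P_t(T,T')}{P_t(T,T^\circ)}\quad\begin{cases}\ge-O(n\log N)&\text{if the formula is satisfiable,}\\[2pt]\le O(n\log N)-\Omega(N^{1-\epsilon/2}e^{-t})&\text{if it is far.}\end{cases}$$
We have $n\log N=o(N^\epsilon)$ and $N^\epsilon\le N^{1-\epsilon}e^{-t}$. So two estimates with error $N^{1-\epsilon}e^{-t}$ distinguish the cases. ∎

## E Continuous time after the threshold

We prove Theorem 5.4. Implied constants may depend on $\epsilon$. Set
$$\delta=\frac{\epsilon}{100},\qquad\mu=1-2\delta,\qquad\nu=1-\frac\epsilon8,\qquad s_0=\frac{\epsilon t}8,\qquad\theta=e^{-\nu(t-s_0)}.$$
Then $\mu-\nu\ge\epsilon/10$. Also $\theta\le e^{-(1-\epsilon/4)t}$, so $Nt\theta=O(N^{-\epsilon/3})$.

Let $\mathcal D$ record which particles die and when. Death rates do not depend on positions. So, given $\mathcal D$, the living particles jump at independent Poisson times of rate $2(N-k_s)/Q$, each time to a uniform empty site. In particular, $f$ given survivors are all static with probability $z^f$. Call $\mathcal D$ *good* if $k_{s_0}\le\delta N$.

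### E.1 Particles that jump late end at nearly uniform sites

**Lemma E.1.** *Fix a good $\mathcal D$ and the configuration at time $s_0$. Condition on a set $E$ of survivors making no jump after $s_0$. Let $x_1,\dots,x_r$ be the other survivors, and let $y_1,\dots,y_r$ be distinct sites not held by $E$. The probability that every $x_i$ jumps after $s_0$ and ends at $y_i$ is $(1+O(\theta))^r/(N-|E|)_r$.*

*Proof.* Let $A_i$ be the event required of $x_i$. Mark the sites $y_1,\dots,y_{i-1}$, and condition on their occupants throughout $[s_0,t]$. This determines $A_1,\dots,A_{i-1}$, and we assume these events hold. Call a site *free* if it is unmarked and not held by $E$. There are $N'=N-|E|-i+1$ free sites. It suffices to show that $A_i$ has conditional probability $(1+O(\theta))/N'$.

The occupation process of the marked sites has transition rates that depend only on its own state and on $\mathcal D$. After conditioning on it, the free sites therefore evolve as follows:

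- each particle on a free site jumps to each empty free site at rate $2/Q$;
- prescribed particles leave at prescribed times;
- prescribed particles arrive at prescribed times, each landing on a uniform empty free site.

The set of particles on free sites at time $s$ is deterministic and has size at most $\delta N$. The number $V(s)$ of empty free sites is deterministic and at least $\mu N$. Put
$$\rho(s)=\frac{\Pr(y_i\text{ is empty at time }s)}{V(s)},\qquad\Delta(s)=\rho(s)-\frac1{N'}.$$

For a particle $x$ on a free site at time $s$, let $u_x$ be its last landing time in $(s_0,s]$, if there is one. Its landing times are prescribed, or are Poisson with deterministic rate at least $\mu$. So, given $u_x$, it is at $y_i$ with probability $\rho(u_x-)$. Moreover,
$$\Pr(u_x\text{ does not exist})\le e^{-\mu(s-s_0)},\qquad\mathbb E\big[e^{\nu(s-u_x)};\,u_x\text{ exists}\big]\le\frac\mu{\mu-\nu}.\tag{7}$$

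The site $y_i$ is either empty or holds one of these $N'-V(s)$ particles. Hence
$$V(s)\Delta(s)=-\sum_x\mathbb E[\Delta(u_x-);\,u_x\text{ exists}]-\sum_x\Pr(u_x\text{ does not exist})\Big(\mathbf 1\{x\text{ is at }y_i\text{ at }s_0\}-\frac1{N'}\Big).$$
The second sum has absolute value at most $e^{-\mu(s-s_0)}$. Let $\Lambda=\sup_{s_0\le s\le t}e^{\nu(s-s_0)}|\Delta(s)|$, which is finite. By (7),
$$\Lambda\le\frac{\delta}{\mu-\nu}\Lambda+\frac1{\mu N}\le\frac\Lambda{10}+\frac1{\mu N},$$
so $\Lambda\le2/N$.

At time $t$ the marked sites hold $x_1,\dots,x_{i-1}$, so $x_i$ is on a free site. Using (7) once more, the conditional probability of $A_i$ is
$$\mathbb E[\rho(u_{x_i}-);\,u_{x_i}\text{ exists}]=\frac{1+O(\theta)}{N'}.\qquad∎$$

### E.2 Good death records

Fix a good $\mathcal D$ and an injection $\varphi$ defined on its $k$ survivors. Split the event $\Phi=\varphi$ according to the set $F$ of static particles and the set $G$ of survivors that jump, but only before $s_0$. Write $f=|F|$ and $g=|G|$. The set $F$ must consist of fixed points of $\varphi$.

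By Lemma E.1, the case $G=\varnothing$ has probability $(1+O(N\theta))\,z^f/(N-f)_{k-f}$.

For general $G$, condition on $F$ being static. Realize the other jumps by independent clocks of rate $2/Q$, one for each particle and site, where a ring causes a jump if the site is empty. For each $x\in G$, the clock of $(x,\varphi(x))$ must ring before $s_0$. This has probability at most $(2s_0/Q)^g$.

The particles of $G$ then make no further jump with probability at most $\theta^g$. Applying Lemma E.1 with $E=F\cup G$ instead of $F$ gains a factor of at most $N^g$. So the nonempty sets $G$ add a relative error of order
$$(1+2Ns_0\theta/Q)^k-1=O(Nt\theta).$$
Consequently,
$$\Pr(\Phi=\varphi\mid\mathcal D)=\big(1+O(N^{-\epsilon/3})\big)\sum_{F\subseteq\mathrm{fix}(\varphi)}\frac{z^{|F|}}{(N-|F|)_{k-|F|}}.\tag{8}$$
Given $(k_s)_{s\le t}$, the set of survivors is uniform. Substituting the sum in (8) into Prop. 4.1 and averaging over all $\mathcal D$ gives exactly (2). It remains to show that bad records contribute little to both $P_t$ and $\widetilde P_t$.

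### E.3 Bad death records

While $k>\delta N$, deaths occur at rate at least $\delta^2N/2$. An exponential moment bound on the at most $N$ waiting times gives
$$\Pr(\text{bad})\le2^Ne^{-\delta^2Ns_0/4}.$$
Each particle leaves its site at rate at least $1-1/Q$. So for large $N$, a given set $F$ of $f$ particles is static with probability at most $N^{-(1+\epsilon/2)f}$. A weighted geometric mean of this bound and $\Pr(\text{bad})$ gives
$$N^f\Pr(\text{bad},\ F\text{ static})\le\Pr(\text{bad})^{\epsilon/3}.$$

Fix a match $\varphi$ of size $k$ and its static set $F$. Their contribution from bad records is at most $(b_k/b_N)\Pr(\text{bad},\ F\text{ static})$ times

- $(2t/Q)^{k-f}$ in $P_t$, by the clock argument above;
- $1/(N-f)_{k-f}\le e^NN^{f-k}$ in $\widetilde P_t$.

We have $b_k\le(2N)^k$, and by Lemma A.1 there are at most $16^N$ pairs $(\varphi,F)$. So bad records contribute at most
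$$O(t)^N\Pr(\text{bad})^{\epsilon/3}/b_N=e^{-\Omega(tN)}/b_N$$
to each of $P_t$ and $\widetilde P_t$.

On the other hand, every injection of size two is a match, and all death rates are at most $N$. Therefore
$$b_NP_t(T,T')\ge\Pr(k_1=2)\ge\frac{e^{-N}}{(N-2)!}\prod_{k=3}^N\frac{k(2k-3)}Q\ge e^{-O(N)}.\tag{9}$$
Since $t\ge\log N$, bad records are negligible. This proves the approximation.

### E.4 Calculating the formula

For vertices $u$ of $T$ and $v$ of $T'$, consider the nonempty matches whose domain and range have most recent common ancestors $u$ and $v$. Let $A(u,v)$ be the sum of $X^{|\varphi|}(1+Y)^{|\mathrm{fix}(\varphi)|}$ over these matches. Let $B(u,v)$ be the sum of $A(u',v')$ over all $u'$ weakly below $u$ and $v'$ weakly below $v$.

For two leaves, $A(u,v)$ is $X(1+Y)$ if their labels agree and $X$ otherwise. If exactly one is a leaf, $A(u,v)=0$. For internal vertices with children $u_1,u_2$ and $v_1,v_2$,
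$$A(u,v)=B(u_1,v_1)B(u_2,v_2)+B(u_1,v_2)B(u_2,v_1).$$
Then $M_{k,f}$ is the coefficient of $X^kY^f$ in $B$ at the two roots. All degrees are at most $N$ and all coefficients have $O(N)$ bits, so this takes polynomial time.

Finally, let $\mathcal L$ be the generator of the death chain. By the Feynman-Kac formula, $\mathbb E[z^f\mathbf 1\{k_t=k\}]$ is the $(N,k)$ entry of
$$\exp\Big(t\big(\mathcal L-f\,\mathrm{diag}(2(N-j)/Q)_{j=2}^N\big)\Big).$$
The multipliers of these entries in (2) are at most $e^{O(N\log N)}$. By (9), $O(N\log N)$ bits of absolute precision therefore suffice. The matrix exponential is substochastic, so scaling and squaring reaches this precision in polynomial time. ∎
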